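# Persistent Monitoring of Events with Regular Renewal Arrivals: The Costs of Travel, Timing and Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single robot monitors transient events at $n$ stations and sees an event only if it is present when the event occurs. Yu, Karaman and Rus solved this problem for Poisson arrivals and cyclic open-loop policies. We treat all feedback policies, arbitrary metric travel times, and independent stationary renewal arrivals under a regularity condition that every log-concave law satisfies. We give one efficiently computable policy whose time-average delay and smallest observation rate are both within a factor $O(\log n)$ of optimal. When the stations share an arrival rate, its delay is within a constant factor of optimal. In that case the optimal delay is, up to constants, the sum of a traveling salesman cost, a facility location cost, and a cost of tracking the drifting phases. Feedback can reduce the delay by a factor of order $n$, whereas for Poisson arrivals it gains only a constant. Finally, changing the rates by a vanishing relative amount can change the optimal delay by a factor of order $\log n/\log\log n$, so the logarithmic loss in our delay formula is nearly unavoidable.

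## I. Introduction

A park ranger keeps a log of eruptions in a large geyser basin. She can see a geyser only while standing beside it. Each geyser erupts at roughly regular intervals, so one sighting tells her when to come back, and she can arrive a few minutes early instead of waiting for hours. Two things spoil this plan. Her forecast decays, because the errors of the intervals she did not see add up. Also, the geysers do not erupt in walking order: the next one due may be far away, and two may be due at once. How often can she see every geyser erupt?

Yu, Karaman and Rus [1] posed the monitoring problem for events with known inter-arrival statistics. For Poisson arrivals they found the best policy that repeats a tour with fixed waiting times. They simulated non-Poisson, bus-like arrivals, and they left feedback policies and non-cyclic routes open. Poisson arrivals are precisely the case in which a sighting predicts nothing. For other renewal processes, the robot's route determines what it knows, and its knowledge determines which routes are useful. This paper analyzes that coupled problem.

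**Related Work:** Baykal et al. [2] extended [1] to Poisson arrivals with unknown rates. Mellor et al. [3] study memoryless detection under the time-average delay that we use. They solve the case of zero travel times and optimize particular cycle types otherwise.

Capturing renewal events with energy-limited static sensors was studied by Ren et al. [4]. Khader and Willig [5] schedule wake-up windows for periodic traffic with jitter. In these works no robot has to travel between competing sources. Our problem is a partially observed restless bandit with switching times. Guha, Munagala and Shi [6] approximate such bandits under a monotonicity condition, which nearly periodic sources do not satisfy.

When a visit succeeds at any instant, logarithmic approximations for weighted patrolling are known [7], [8]. We know of no earlier approximation guarantee for a mobile observer of non-Poisson renewal events.

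We borrow two tools. The radii and clustering in Lemma 4 are a variant of those of Mettu and Plaxton [9], and Bădoiu et al. [10] showed that the sum of such radii estimates the facility location cost. Our rule for recovering a lost station is in the spirit of polynomial backoff for multiple-access channels [11].

**Contributions:** All results assume independent stationary renewal processes that are regular in the sense of Section II. Let $\mu_i$ and $\sigma_i$ be the mean and standard deviation of the inter-arrival time at station $i$. We use three quantities:

- the length $L$ of a shortest tour;
- an explicit facility location cost $F$, in which opening a facility costs about one inter-arrival time;
- the smallest $I\ge\max_i\mu_i$ with $\sum_i\min\{\mu_i,\sigma_i\sqrt{I/\mu_i}\}\le I$.

First, we prove that the optimal time-average delay $D^*$ over all feedback policies satisfies
$$c\Big(L+I+\frac{F}{\min\{q,\log n\}}\Big)\le D^*\le C\,(L+I+F),$$
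where $q$ is the number of distinct arrival rates. The constants depend only on the regularity parameter. The policy that attains the upper bound is also within $O(\log n)$ of optimal for the smallest observation rate.

Second, we determine the value of feedback for equal rates. For identical stations on a square grid of side $a$, the best open-loop delay is of order $a\sqrt n+n\mu$, while
$$D^*\asymp a\sqrt n+\min\Big\{n\mu,\ \mu+(n^2a^2\mu)^{1/3}+\frac{n^2\sigma^2}{\mu}\Big\}.\tag{1}$$

Third, we show that for rates within a factor of two of each other, the worst-case ratio of $L+I+F$ to $D^*$ has order exactly $\log n/\log\log n$.

Section II states the problem. Section III constructs the policy, and Section IV proves the lower bounds. Section V draws the consequences, and Section VI concludes. Table I collects the notation.

**Table I. Frequently used symbols.**

| Symbol | Meaning |
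|---|---|
| $\tau_{ij}$ | Travel time between stations $i$ and $j$ |
| $\mu_i,\ \sigma_i$ | Mean and standard deviation of the inter-arrival time |
| $R(\pi),\ D(\pi)$ | Smallest observation rate, largest delay |
| $\varphi_i(t)$ | Phase uncertainty accumulated in time $t$ |
| $M,\ \rho_i$ | Scale of an octave, radius of station $i$ |
| $L,\ F,\ I$ | Costs of travel, timing and drift |

## II. Problem Statement

There are $n\ge2$ stations, and the travel times $\tau_{ij}$ form a metric. Events at station $i$ form a stationary renewal process on $\mathbb R$. Its inter-arrival time $X_i$ has mean $\mu_i=1/\lambda_i$ and standard deviation $\sigma_i>0$. Different stations are independent.

We assume throughout that the laws are *$\kappa$-regular* for a fixed $\kappa\ge1$:

- **(R1)** $X_i$ has a density bounded by $\kappa/\sigma_i$.
- **(R2)** $\mathbb E|X_i-\mu_i|^{12}\le(\kappa\sigma_i)^{12}$.
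- **(R3)** $\mathbb E[X_i-x\mid X_i>x]\le\kappa\mu_i$ whenever $x\ge0$ and $\Pr(X_i>x)>0$.

A log-concave law has density at most $1/\sigma_i$ and exponential tails on the scale $\sigma_i$ [12], and its hazard rate is nondecreasing. It is therefore regular with an absolute $\kappa$. This covers exponential, uniform and truncated normal laws, and gamma and Weibull laws of shape at least one. The letters $c,C$ and the symbols $O,\asymp$ involve positive constants that depend only on $\kappa$.

An event is *observed* if the robot is at its station when it occurs. A *policy* uses an independent random seed and the past observations to choose an itinerary. It follows the itinerary until the next observation and may then choose again. An *open-loop* policy never revises its itinerary.

Let $N_i(H)$ be the number of observations at station $i$ during $[0,H]$. Let $W_i(t)$ be the time from $t$ until the next observation there. The two objectives are
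$$R(\pi)=\min_i\liminf_{H\to\infty}\frac{\mathbb E N_i(H)}{H},\qquad D(\pi)=\max_i\limsup_{H\to\infty}\frac1H\int_0^H\mathbb E W_i(t)\,dt .$$
Write $R^*=\sup_\pi R(\pi)$ and $D^*=\inf_\pi D(\pi)$.

**Problem 1.** Find a single policy with $R(\pi)$ close to $R^*$ and $D(\pi)$ close to $D^*$.

**Remark.** The objectives of [1] are the smallest share of observations and a mean taken over gaps between observations. A non-cyclic policy can hide very long absences among many short gaps. We therefore measure delay from a random instant, as in [3]. The unweighted mean gap is represented by $1/R$.

We now define the three costs. The *travel cost* $L$ is the length of a shortest tour of all stations. Next, let
$$\varphi_i(t)=\min\{\mu_i,\ \sigma_i\sqrt{t/\mu_i}\}.$$
This function is nondecreasing and satisfies
$$\varphi_i(yt)\le\sqrt y\,\varphi_i(t)\qquad(y\ge1).\tag{2}$$
The *drift cost* $I$ is the smallest $T\ge\mu_{\max}:=\max_i\mu_i$ with $\sum_i\varphi_i(T)\le T$. By (2), this inequality holds for all $T\ge I$.

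For $M=2^{-j}\mu_{\max}$, $j\ge0$, the *octave* of scale $M$ consists of the stations with $M/2<\mu_i\le M$. Let $n_i(\rho)$ count the stations of the octave of $i$ at distance at most $\rho$ from $i$, including $i$ itself. Define
$$\rho_i=\min\{\rho>0:\rho\,n_i(\rho)\ge M\},\qquad F=\sum_i\rho_i .$$
We call $F$ the *timing cost*. Roughly, $\rho_i$ is the time needed to get from $i$ to the next reachable event of its octave. Note that $\rho_i\le M$, and that the radii in a nonempty octave sum to at least $M$. By minimality,
$$n_i(\rho_i/2)<2M/\rho_i.\tag{3}$$

We also need some facts about a single station, whose index we omit. Let $\|x\|$ be the distance from $x$ to $\mu\mathbb Z$. By (R3),
$$\sigma^2\le\mathbb EX^2=2\int_0^\infty\mathbb E(X-x)_+\,dx\le2\kappa\mu^2.\tag{4}$$
Let $e$ be the first event after a fixed time $t$. Then $e-t$ has density $\Pr(X>x)/\mu$ and mean $\mathbb EX^2/(2\mu)\in[\mu/2,\kappa\mu]$. Its residue modulo $\mu$ has density at most $\mu^{-1}\sum_{k\ge0}\Pr(X>k\mu)\le2/\mu$. Hence, for all $x$ and $r\ge0$,
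$$\Pr(\|e-x\|\le r)\le4r/\mu.\tag{5}$$

The next two lemmas say that the phase drifts by about $\varphi(\Delta)$ in time $\Delta$. They are proved in Appendix A.

**Lemma 1.** *Fix $t$ and $\Delta\ge\mu$. There is a random variable $\delta\ge0$, determined by the station's process and independent of its first event after $t$, such that $(\mathbb E\delta^{12})^{1/12}\le C\varphi(\Delta)$ and $\|e-e'\|\le\delta$ for all events $e,e'\in(t,t+\Delta]$.*

**Lemma 2.** *If $f$ is the inter-arrival density, then $\sum_{k\ge2}f^{*k}(t)\le C/\varphi(\max\{t,\mu\})$ for all $t\ge0$.*

## III. Existence of a Policy That Serves Both Objectives

**Theorem 3 (Achievable Performance).** *For $\kappa$-regular arrivals in any metric, there is a policy $\pi^\circ$ with*
$$D(\pi^\circ)\le C(L+I+F),\qquad R(\pi^\circ)\ge\frac{c}{F+\sum_i\sigma_i}.$$
*It depends only on $\kappa$, $\{\tau_{ij}\}$, $\{\mu_i\}$ and $\{\sigma_i\}$, and its timetable can be computed in $O(n^2\log n)$ arithmetic operations.*

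The policy follows a fixed cyclic timetable through a set of hubs. From each hub it makes short excursions, timed by its forecasts. We prove the theorem through Lemmas 4–6.

### A. Hubs and Frames

**Lemma 4.** *Each octave can be divided into clusters, each with one station as its hub, such that the distance $d_i$ from station $i$ to its hub is at most $2\rho_i$, and $\sum_{\rm clusters}M\le2F$.*

*Proof.* Scan an octave in order of nondecreasing radius. Assign $i$ to an existing hub within distance $2\rho_i$ if there is one. Otherwise make $i$ a hub.

The balls of radius $\rho_j$ about the hubs $j$, taken within the octave, are disjoint. A station $i$ in the ball of $j$ has $\rho_i\ge\rho_j/2$. Otherwise $i$ was scanned earlier, and its hub lies within $2\rho_i+\rho_j<2\rho_j$ of $j$, so $j$ would not be a hub. The ball holds at least $M/\rho_j$ stations, so its radii sum to at least $M/2$. ∎

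Put $b=4\kappa+6$ and $c_0=1/(36\kappa)$. A *frame* for a cluster of scale $M$ is a fixed time interval of length $bM$, which the robot begins and ends at the hub. Its *core* is the central part of length $4\kappa M$.

A frame has a *spacing* $\Delta\ge bM$ and a fixed set of participants from the cluster. Participant $i$ has *width* $w_i=\varphi_i(\Delta)$ and *load* $\ell_i=w_i+d_i\le3M$. The loads in a frame must sum to at most $6M$.

At the start $t$ of the frame, a participant may have a *reference* $s\le t$, which is one of its observed events. Its *age* is then $k=1+\lfloor(t-s)/\Delta\rfloor$. For $x$ in the core, set
$$h_i(x)=\frac{c_0}{w_i}\,k^{-7/8}\,\mathbf 1\{\|x-s\|\le k^{3/4}w_i\}.\tag{6}$$
If there is no reference, set $h_i=c_0/\mu_i$ on the core. Outside the core, $h_i=0$. The core is covered by at most $9\kappa$ intervals of length $\mu_i$, so $\int h_i\le1/2$ in both cases.

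**Algorithm 1: RunFrame**

1. Independently for each participant $i$, draw a request time $x_i$ with sub-probability density $h_i$. With the remaining probability, $i$ makes no request.
2. Rank the participants by decreasing load, breaking ties by index. Cancel a request if its interval $[x_i-\ell_i,x_i+\ell_i]$ meets that of any higher-ranked request drawn in Step 1.
3. For each remaining request, travel to station $i$, stay during $[x_i-w_i,x_i+w_i]$, and return to the hub. *Record* the first event in this window, if any.

The remaining intervals are disjoint and lie in the frame, so Step 3 is feasible. The policy ignores observations that are not records.

The exponents in (6) are chosen so that $\frac12<\frac34<\frac78<1$. The first inequality makes the search range grow faster than the drift. The second makes a lost station request less often, which limits the harm it does to others. The third ensures that it is found quickly.

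### B. Collisions and Recovery

Collisions make the stations' forecasts dependent, and stations with similar phases may collide for a very long time. We handle both effects by bounding a station's requests over all references that it could have.

**Lemma 5.** *Fix a frame and a participant $i$. There is a random variable $Z\ge1$, determined by the event processes, with $\mathbb EZ^{64}\le C$ and the following property. Condition on all event processes and on all draws before the frame. If the core contains an event of $i$, and $e$ is the first one, then $i$ obtains a record with probability at least*
$$Z^{-1}\int_{e-w_i}^{e+w_i}h_i(x)\,dx .$$

*Proof.* For a participant $j$ and $x$ in the core, let $g_j(x)$ be $c_0/\mu_j$ plus the supremum of (6) over all events $s\le t$ of station $j$, observed or not. Put $g_j=0$ outside the core. Then $h_j\le g_j$, and $g_j$ depends only on the process of $j$.

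An event with age in $[2^l,2^{l+1})$ lies in $(t-2^{l+1}\Delta,t]$. Let $e_l$ be the first event after the left end of this interval, and let $\delta_l$ be given by Lemma 1 for the interval. Then
$$g_j(x)\le\frac{c_0}{\mu_j}+\frac{c_0}{w_j}\sum_{l\ge0}2^{-7l/8}\,\mathbf 1\{\|x-e_l\|\le2^{3(l+1)/4}w_j+\delta_l\}.$$
By (2), $\mathbb E\delta_l\le C2^{l/2}w_j$. Since $\delta_l$ is independent of $e_l$, (5) bounds the mean of the $l$th indicator by $C2^{3l/4}w_j/\mu_j$. Summing gives $\mathbb Eg_j(x)\le C/M$.

If the core contains no event of $i$, put $Z=1$. Otherwise define, over participants $j\ne i$,
$$\beta_j=\min\Big\{\frac12,\int_{e-3\ell_j}^{e+3\ell_j}g_j\Big\},\qquad Z=4^{\sum_j\beta_j}.$$
Given the process of $i$, the $\beta_j$ are independent, and their means sum to at most $C\sum_j\ell_j/M\le C$. Since $4^{64\beta}\le1+C\beta$ on $[0,1/2]$, we get $\mathbb EZ^{64}\le C$.

Suppose that $|x_i-e|\le w_i$. A higher-ranked $j$ can cancel this request only if $|x_j-e|\le3\ell_j$, which has conditional probability at most $\beta_j$. The draws are conditionally independent. So the request survives with probability at least $\prod_j(1-\beta_j)\ge Z^{-1}$, and its window contains $e$. ∎

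**Lemma 6.** *Suppose that station $i$ takes part in frames of spacing $\Delta$ starting at $t,t+\Delta,\dots,t+(k-1)\Delta$. Suppose that its records from a fixed set of frames, including these, are called counted, and that its reference in these $k$ frames is its latest counted record. Then*
$$\Pr\big(\text{a counted record in }(t-\Delta,t]\text{ and none in }(t,t+k\Delta]\big)\le Ck^{-3}.$$
*If $k\ge(\mu_i/w_i)^{8/7}$, the probability of no counted record up to time $t+k\Delta$ is also at most $Ck^{-3}$.*

*Proof.* We may assume that $k$ exceeds a constant. Call the frames numbered $l>k/2$ *late*. We exclude three events, each determined by the event processes.

1. The variable $\delta$ of Lemma 1 for $(t-\Delta,t+k\Delta]$ exceeds $((k/2)^{3/4}-1)w_i$. Its twelfth moment is at most $(C\sqrt k\,w_i)^{12}$, so this has probability at most $Ck^{-3}$.
2. More than half of the late cores contain no event of $i$. Given the process up to the start of a core, (R3) and Markov's inequality show that the core is empty with probability at most $1/4$. By Azuma's inequality, this event has probability at most $e^{-ck}$.
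3. Some late frame has $Z>k^{1/16}$. By Lemma 5, this has probability at most $k\cdot Ck^{-4}$.

Condition on event processes outside these three events. At least $k/4$ late frames have a nonempty core. Consider one, with number $l$ and first event $e$.

Suppose that the reference $s$ still lies in $(t-\Delta,t]$. Then the age is $l$, and every $x$ within $w_i$ of $e$ satisfies $\|x-s\|\le\delta+w_i\le l^{3/4}w_i$. Such points fill a length at least $w_i$ of the core. By Lemma 5, the frame produces a record with conditional probability at least $c_0k^{-7/8}k^{-1/16}$.

All these frames therefore fail with probability at most $\exp(-c_0k^{1/16}/4)\le Ck^{-3}$.

If there is no reference, the integral in Lemma 5 is at least $c_0w_i/\mu_i$. This is at least $c_0k^{-7/8}$ under the stated condition, and the same argument applies. ∎

### C. The Timetable

*Proof of Theorem 3.* Put
$$\Lambda=L+I+F,\qquad V=F+\sum_i\sigma_i,\qquad K=\lceil\Lambda/V\rceil,\qquad T=C_1\Lambda,$$
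where $C_1\ge1$ is chosen below. By (4), $\sigma_i\le C\varphi_i(I)$. Hence $V\le C\Lambda$ and $KV\le C\Lambda$.

There are two kinds of frames. An *acquisition* frame has spacing $T$, and its references are the latest records made in acquisition frames. A *tracking* frame has spacing $2bM$, and its references are the latest records of either kind.

Divide each cluster into *groups* by adding stations until their tracking loads reach $3M$ and then starting a new group. Divide each group into *batches* in the same way, using acquisition loads. Every part has load at most $6M$, and all but the last part of each division have load at least $3M$. Since $\varphi_i(2bM)\le C\sigma_i$, Lemma 4 gives
$$\sum_{\rm groups}M\le CV,\qquad\sum_{\rm batches}M\le CV+\sum_i\varphi_i(T).$$

A group with $B$ batches receives $B+K$ consecutive pairs of frames. The first frame of pair $p\le B$ is the acquisition frame of batch $p$, and the other first frames are idle. All second frames are tracking frames. Batch $p$ takes part in those of pairs $p,\dots,p+K-1$.

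The robot visits the hubs along a tour of length at most $2L$ and runs the frames of every group. By (2), this takes time at most
$$2L+C\Big(KV+\sum_i\varphi_i(T)\Big)\le C(1+\sqrt{C_1})\Lambda .$$
Choose $C_1$ so that this is at most $T$. Pad the cycle to length $T$ and repeat it.

*Delay.* The acquisition frames of station $i$ start at times $t_r=t_0+rT$, where $0\le t_0<T$. Count only acquisition records. Split according to the interval $(t_{r'}-T,t_{r'}]$, $r'\le r$, that contains the last such record up to $t_r$, if there is one. For large $r$ and all $k\ge1$, Lemma 6 gives
$$\Pr\big(\text{no acquisition record in }(t_r,t_r+kT]\big)\le C\sum_{j\ge k}j^{-3}+C(r+k)^{-3}\le Ck^{-2}.\tag{7}$$
Summing over $k$ shows that $\mathbb EW_i(t)\le CT$ for all large $t$. Since $W_i(t)\le t'-t+W_i(t')$ for $t\le t'$, the initial period does not affect the time average. Thus $D(\pi^\circ)\le CT$.

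*Rate.* Let $p_r$ be the probability that acquisition frame $r$ produces a record at $i$. By (7), there is a constant $k_0$ such that any $k_0$ consecutive values $p_r$, with $r$ large, sum to at least $1/2$. Their squares sum to at least $1/(4k_0)$.

Fix a cycle $r$. The tracking frames of $i$ start at times $u_1,\dots,u_K$, spaced by $\Delta=2bM$. Let $O_l$ indicate a record at $i$ in $(u_l-\Delta,u_l]$. These intervals are disjoint, also across cycles, and $\mathbb EO_1\ge p_r$.

If $O_l=0$, put $G_l=0$. Otherwise let $l+G_l$ be the next index with a record, or $K+1$ if there is none. Lemma 6, with all records counted, gives $\Pr(G_l>k)\le Ck^{-3}$. Hence $\mathbb EG_l^2\le C$. Since $\sum_lO_lG_l\ge KO_1$, the Cauchy–Schwarz inequality yields
$$(Kp_r)^2\le\Big(\mathbb E\sum_lO_l\Big)\Big(\mathbb E\sum_lG_l^2\Big)\le CK\,\mathbb E\sum_lO_l .$$
So cycle $r$ yields at least $cKp_r^2$ records in expectation. Therefore $R(\pi^\circ)\ge cK/T\ge c/V$.

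*Complexity.* Sorting the distances from each station gives all radii in $O(n^2\log n)$ operations. A value in $[I,2I]$, which suffices, is found by doubling, since $\mu_{\max}\le I\le n\mu_{\max}$. A minimum spanning tree gives the tour and a value in $[L,2L]$. The remaining steps take $O(n^2)$ operations, because each group's frames are specified by a start time and a count. ∎

**Remark.** Each station has at most $K+1$ records per cycle, and at least $cK$ on average. The records are thus balanced in the sense of [1], up to a constant factor.

## IV. Lower Bounds for All Feedback Policies

**Theorem 7 (Limits of Performance).** *For $\kappa$-regular arrivals with $q$ distinct rates, in any metric, every policy satisfies*
$$D(\pi)\ge c\Big(L+I+\frac{F}{\min\{q,\log n\}}\Big),\qquad R(\pi)\le\frac{C}{\sum_i\sigma_i+F/\log n}.$$
*If the rates are within a factor of two of each other and $n\ge16$, then also $D(\pi)\ge cF\log\log n/\log n$.*

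The proof consists of Lemmas 8–11. Fix a policy, and write $D=D(\pi)$ and $R=R(\pi)$. An observation cannot precede the next event, so $D\ge\mu_{\max}/2$.

In statements about $D$ we may assume $D<\infty$. We take $H$ large and let $t$ be uniform on $[0,H]$, independent of everything else. By Markov's inequality,
$$\Pr(W_i(t)\le T)\ge3/4\qquad\text{for all } i \text{ and all } T\ge8D.\tag{8}$$
Each observation accounts for at most a length $y$ of times with $W_i\le y$. Hence
$$\Pr(W_i(t)\le y)\le y\,\mathbb EN_i(H+y)/H.\tag{9}$$
Together, (8) and (9) give $R\ge c/D$.

### A. The Cost of Travel

**Lemma 8.** $L\le CD$.

*Proof.* Let $T=8D$, and list the stations observed in $(t,t+T]$ in order of first observation. The hops between consecutive stations have total length at most $T$.

Let $m(r)$ be the number of components of the graph that joins stations at distance at most $r$. By (8), the list meets at least $3m(r)/4$ components in expectation. If $m(r)\ge2$, the expected number of hops longer than $r$ is therefore at least $3m(r)/4-1\ge(m(r)-1)/2$.

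A minimum spanning tree has length $\int_0^\infty(m(r)-1)\,dr$, which is thus at most $2T$. Hence $L\le4T$. ∎

### B. The Cost of Drift

A policy also learns from intervals in which it sees nothing. To cover such inferences, we compare the events with the route that the robot would follow if the station fell silent.

**Lemma 9.** *We have $R\sum_i\sigma_i\le C$ and $I\le CD$.*

*Proof.* Fix a station $i$ and omit its index. Let $A(H)$ be the time spent there during $[0,H]$.

The *silent route from $v$* is the route that the robot would follow if station $i$ had no events after time $v$. It is determined by the seed, the other stations' processes, and the events of $i$ up to $v$. The true route agrees with it up to the next observation at $i$.

*Step 1: the cost of one observation.* Let $e$ be an observed event. Condition on the seed, the other processes, and the events of $i$ up to $e$. Let $U$ be the set of later times at which the silent route from $e$ is at $i$, having spent less than $\alpha$ there since $e$. This set has measure at most $\alpha$.

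By (R1), Lemma 2 and (4), $U$ contains an event with conditional probability at most $C\alpha/\sigma$. This is at most $1/2$ for a suitable $\alpha=c\sigma$. If the next observation is not in $U$, the robot spends at least $\alpha$ at $i$ before making it. Summing over the observations in $[0,H]$ gives $\mathbb EN(H)\le1+\frac12\mathbb EN(H)+\mathbb EA(H)/\alpha$. Since $\mathbb EN(H)$ is finite,
$$\mathbb EN(H)\le2+C\,\mathbb EA(H)/\sigma.\tag{10}$$
As $\sum_iA_i(H)\le H$, the first claim follows.

*Step 2: the cost of a long gap.* Let $T=\max\{8D,C_2\mu_{\max}\}$, with $C_2\ge2$ chosen below. Put $\gamma=\mathbb EA(H+2T)/H$.

Take $2\mu\le y\le T$ and any $\alpha>0$. Let $e_1<e_2<\cdots$ be the events after $t$. Now let $U$ be the set of times in $(t+y,t+2y]$ at which the silent route from $t$ is at $i$, having spent less than $\alpha$ there since $t+y$. If $y<W(t)\le2y$, one of the following occurs.

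1. $e_2>t+y/2$. By Markov's inequality, this has probability at most $C\mu/y$.
2. $e_1\le t+y/2$, and $e_k\in U$ for some $k\ge3$. The inter-arrival times after $e_1$ are independent of $(t,U,e_1)$. By Lemma 2 and (2), this has probability at most $C\alpha/\varphi(y)$.
3. The robot spends at least $\alpha$ at $i$ during $(t+y,t+2y]$. Averaging over $t$ and using Markov's inequality, this has probability at most $\gamma y/\alpha$.

Optimizing over $\alpha$ gives
$$\Pr(y<W(t)\le2y)\le C\mu/y+C\sqrt{\gamma y/\varphi(y)}.\tag{11}$$

*Step 3: summing over scales.* Put $x=\gamma T/\varphi(T)$. By (2), $\gamma y/\varphi(y)\le x\sqrt{y/T}$. Sum (11) over $y=2^lC_2\mu\le T$, $l\ge0$. Both series are geometric, so for a large enough constant $C_2$,
$$\Pr(C_2\mu<W(t)\le T)\le1/4+C\sqrt x .$$
By (9), (10) and the inequality $\mu/\sigma\le T/\varphi(T)$,
$$\Pr(W(t)\le C_2\mu)\le 2C_2\mu/H+Cx .$$
For large $H$, comparison with (8) gives $x\ge c$. That is, $\varphi_i(T)\le C\gamma_iT$ for every station.

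Since $\sum_i\gamma_i\le2$ for large $H$, we obtain $\sum_i\varphi_i(T)\le C_3T$ for a constant $C_3\ge1$. By (2), $\sum_i\varphi_i(C_3^2T)\le C_3^2T$. Hence $I\le C_3^2T\le CD$. ∎

### C. The Cost of Timing

**Lemma 10.** *We have $RF\le C\log n$. If the rates are within a factor of two of each other and $n\ge16$, then $F\le CD\log n/\log\log n$.*

*Proof.* Discard the octaves with $M\le\mu_{\max}/n$. Their radii sum to at most $\mu_{\max}$, and those of the top octave sum to at least $\mu_{\max}$. So at most $1+\log_2n$ octaves remain, and their radii sum to at least $F/2$.

For a station $j$, let $S_j$ be the set of remaining stations $i$ with $\tau_{ij}\le\rho_i/4$. Let $Y_i(x)$ count the events of $i$ in $[x-\rho_i/4,x]$, and put $\nu_j(x)=\sum_{i\in S_j}Y_i(x)$.

Attach the interval $[e,e+\rho_i/4]$ to each observed event $e$ of each remaining station $i$. Consider the observations whose intervals contain $x$, and let the last of them occur at $j$. The robot traveled from each of the others to $j$ by time $x$, so all of them are counted by $\nu_j(x)$. Thus at most $\max_j\nu_j(x)$ intervals contain $x$. Integrating over $x$ and using stationarity,
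$$\sum_{i\text{ remaining}}\frac{\rho_i}4\,\mathbb EN_i(H)\le(H+\mu_{\max})\,\mathbb E\max_j\nu_j(0).\tag{12}$$

Within one octave, let $i^*$ be a member of $S_j$ of largest radius. All members of $S_j$ in that octave lie within $\rho_{i^*}/2$ of $i^*$. By (3), their radii sum to less than $2M$. Since $\mathbb EY_i=\rho_i/(4\mu_i)$, each octave contributes at most $1$ to $\mathbb E\nu_j$.

The interval defining $Y_i$ is shorter than $\mu_i/2$. By (4) and the Paley–Zygmund inequality, $\Pr(X_i>\mu_i/2)\ge1/(8\kappa)$. Hence $\Pr(Y_i\ge k)\le(1-1/(8\kappa))^{k-1}\mathbb EY_i$. For a small constant $\theta>0$, this gives $\mathbb Ee^{\theta Y_i}\le1+C\,\mathbb EY_i$. By independence and Jensen's inequality,
$$\mathbb E\max_j\nu_j\le\theta^{-1}\log\sum_j\mathbb Ee^{\theta\nu_j}\le C\log n .\tag{13}$$
The first claim follows from (12).

For the second claim, take $T=8D$ and attach intervals only to the first observation of each station in $(t,t+T]$. We may then replace $Y_i$ by $\min\{Y_i,1\}$. There are at most two octaves, so $\mathbb Ee^{\theta\nu_j}\le\exp(2e^\theta)$ for every $\theta>0$. Take $\theta=\log\log n$ in the first inequality of (13). With (8), the same integration gives
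$$\frac34\cdot\frac F8\le(T+\mu_{\max})\frac{3\log n}{\log\log n}.\qquad∎$$

**Lemma 11.** *If the stations of a set $S$ share one rate, then $\sum_{i\in S}\rho_i\le CD$.*

*Proof.* Let $\mu$ be their common mean. Put $T=\max\{8D,I\}$, so that $T\le CD$ by Lemma 9. For $i\in S$, let $e_i$ be the first event after $t$, and let $\delta_i$ be given by Lemma 1 for $(t,t+T]$.

Call $i$ *isolated* if no other $j\in S$ satisfies both $\tau_{ij}\le\rho_i/64$ and $\|e_i-e_j\|\le\rho_i/64$. By (3), fewer than $4\mu/\rho_i$ stations satisfy the first condition. By (5), each satisfies the second with probability at most $\rho_i/(16\mu)$. So $i$ is isolated with probability at least $3/4$. By (8), it is both isolated and observed in $(t,t+T]$ with probability at least $1/2$.

List the stations of $S$ observed in this interval in order of first observation. If $i$ is isolated and $j$ follows it, the time between the two observations is at least
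$$\max\{\tau_{ij},\ \|e_i-e_j\|-\delta_i-\delta_j\}\ge\rho_i/64-\delta_i-\delta_j .$$
Sum along the list, bound the last station's radius by $\mu_{\max}$, and take expectations:
$$\frac1{128}\sum_{i\in S}\rho_i\le T+\mu_{\max}+C\sum_i\varphi_i(T)\le CT.\qquad∎$$

*Proof of Theorem 7.* Lemmas 9 and 10 give the bound on $R$. Lemmas 8 and 9 give $L+I\le CD$. Lemma 10 and $R\ge c/D$ give $F\le CD\log n$, and Lemma 11 gives $F\le CqD$. The last assertion is part of Lemma 10. ∎

## V. Near-Optimality, Value of Feedback, and Sensitivity

Theorems 3 and 7 together answer Problem 1.

**Corollary 12 (Near-Optimality).** *For $\kappa$-regular arrivals with $q$ distinct rates, in any metric,*
$$D(\pi^\circ)\le C\min\{q,\log n\}\,D^*,\qquad R(\pi^\circ)\ge cR^*/\log n .$$
*If all rates are equal, then $D^*\asymp L+I+F$, even when the inter-arrival laws differ.*

**Remark.** The delay guarantee is also a constant for arbitrary rates if all travel times equal some $\tau$. In an octave with $m$ stations we then have $\rho_i\le\max\{\tau,M/m\}$, so $F\le n\tau+2\mu_{\max}\le L+2I$.

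**Corollary 13 (Value of Feedback).** *For $\kappa$-regular arrivals, the optimal open-loop delay is $\asymp L+\sum_i\mu_i$. For identical stations on a $\sqrt n\times\sqrt n$ Euclidean grid of side $a$, the optimal feedback delay is given by (1).*

*Proof.* An open-loop policy has $\mathbb EN_i(H)=\mathbb EA_i(H)/\mu_i$. So $R\le1/\sum_i\mu_i$, and hence $D\ge c\sum_i\mu_i$. Lemma 8 gives $D\ge cL$. Conversely, repeat a shortest tour and wait $2\kappa\mu_i$ at station $i$. By (R3), each visit succeeds with conditional probability at least $1/2$, so the delay is at most $C(L+\sum_i\mu_i)$.

On the grid, $L\asymp a\sqrt n$ and $n_i(\rho)\asymp\min\{n,1+n\rho^2/a^2\}$. Therefore
$$F\asymp\mu+\min\{n\mu,(n^2a^2\mu)^{1/3}\},\qquad I=\max\{\mu,\min\{n\mu,n^2\sigma^2/\mu\}\}.$$
Corollary 12 now gives (1). ∎

Waiting times proportional to $1/\lambda_i$, as in [1], are thus order-optimal among open-loop policies for all regular laws. For Poisson arrivals $I=\sum_i\mu_i$, so they are order-optimal among all policies.

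For small $a$ and $\sigma$, in contrast, (1) shows that feedback gains a factor of order $n$. No larger gain is possible, because $D^*\ge c(L+\mu_{\max})$. With negligible travel, one robot keeps the delay at order $\mu$ for up to about $\mu/\sigma$ stations. Beyond that, the delay grows quadratically in $n$. At about $(\mu/\sigma)^2$ stations it reaches the open-loop order.

Our last result shows that the loss for unequal rates is real.

**Theorem 14 (Sensitivity to Detuning).** *For arbitrarily large $n$, there are two instances with the same travel times, and with uniform inter-arrival laws of the same standard deviation, that have the following properties. All rates equal $1$ in the first and lie in $[1,1+o(1)]$ in the second. The optimal delay of the first, and the timing cost $F$ of the second, are both at least $c\log n/\log\log n$ times the optimal delay of the second.*

*Proof.* See Appendix B. ∎

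So the last assertion of Theorem 7 is tight. Moreover, no formula that changes by only a constant factor under such perturbations can approximate $D^*$ within $o(\log n/\log\log n)$.

## VI. Conclusion

For regular renewal arrivals, the monitoring delay is governed by the costs of travel, timing and drift. Their sum determines the optimal delay within a constant for equal rates, and within $O(\log n)$ in general. A fixed cyclic timetable with locally adaptive excursions attains these bounds, and it is also within $O(\log n)$ of the best observation rate. Our constants are large, and we have not tried to optimize them.

Two questions remain. Theorem 14 limits formulas but not algorithms, so an efficient constant-factor policy for arbitrary rates may exist. It would have to exploit rare coincidences among phases. Our constants also deteriorate for strongly bursty arrivals, where $\kappa$ is large, and that regime needs a different analysis.

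## Appendix

### A. Technical Proofs

*Proof of Lemma 1.* Write the events after $t$ as $e+S_k$, $k\ge0$, where the random walk $S_k$ is independent of $e$. Put
$$m=\lceil2\Delta/\mu\rceil,\qquad Y=\max_{k\le m}|S_k-k\mu|,\qquad\delta=\min\{\mu,2Y\}.$$
If $S_m>\Delta$, all events in $(t,t+\Delta]$ have index below $m$, so $\|e'-e''\|\le\delta$ for any two of them. If $S_m\le\Delta$, then $Y\ge\Delta\ge\mu$ and $\delta=\mu$, so the bound is trivial.

By (R2) and the inequalities of Doob and Marcinkiewicz–Zygmund, $(\mathbb EY^{12})^{1/12}\le C\sigma\sqrt m$. Since $m\le3\Delta/\mu$, the moment bound follows. ∎

*Proof of Lemma 2.* We use the following result [13]. If independent random variables have densities bounded by $m_1,\dots,m_k$, then their sum has a density bounded by $\sqrt2\,(\sum_jm_j^{-2})^{-1/2}$. With (R1), it gives $f^{*k}\le C/(\sigma\sqrt k)$.

For $k\ge2$, split the sum into two parts with $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$ terms. If the total is $t$, one part deviates from its mean by at least $|t-k\mu|/2$. In the convolution integral, apply Chebyshev's inequality to that part and the density bound to the other. With $y=t/\mu$ and $\varepsilon=\sigma/\mu\le C$, we get
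$$f^{*k}(t)\le\frac{C}{\sigma\sqrt k}\min\Big\{1,\frac{k\varepsilon^2}{(k-y)^2}\Big\}.$$

If $k\notin(y/2,2y)$, then $|k-y|\ge k/2$. These terms sum to at most $C\varepsilon^2/\sigma\le C/\mu$. The other terms exist only if $y>1$, and they sum to at most
$$\frac{C(1+\varepsilon\sqrt y)}{\sigma\sqrt y}=\frac C{\sigma\sqrt y}+\frac C\mu .$$
Both contributions are at most $C/\varphi(\max\{t,\mu\})$. ∎

### B. Detuned Stations

*Proof of Theorem 14.* Let $m$ be a large multiple of $4$. Put
$$P=m^m,\qquad Q=mP/4,\qquad T=2QP+1=8Q^2/m+1 .$$
There are $Q^2$ *sites* with $m$ stations each. Thus $n=mQ^2$, $m\asymp\log n/\log\log n$, and $T\le n$.

Stations at different sites are at distance $1/m$. Stations at the same site are at distance $\eta\le1/(4m)$. The inter-arrival laws are uniform with standard deviation $\sigma$. We choose $\eta$ and then $\sigma$ below.

In the first instance all rates are $1$. Then $\rho_i=1/m$ and $F=Q^2$, so $D^*\ge cQ^2$ by Theorem 7.

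In the second instance, station $k\in\{1,\dots,m\}$ of each site has rate $\lambda_k=1+m^{-k}$. There is one octave, with $M\ge1/2$, so $F\ge Q^2/2$. It remains to show that $D^*\le CT$ for this instance.

*Exactly periodic events.* A *comb* of station $i$ is a translate of $\mu_i\mathbb Z$. Given one comb per station, a *$\zeta$-tour* is a route of duration $T$ that starts and ends at a fixed home station and, for each station, is present throughout $[x-\zeta,x+\zeta]$ for some point $x$ of its comb. We claim that, for small $\eta$, independent uniformly shifted combs admit a $2\eta$-tour with probability at least $1-2n^{-2}$.

Call the multiples of $4/m$ *ticks*. Every integer is a tick. A tick is *good* for a site if each of the site's combs has a point within $1/m$ of it.

Every site has a good tick. To see this, write comb $k$ as $\{x:\lambda_kx+\theta_k\in\mathbb Z\}$. For an integer $z$ we have $\lambda_kz\equiv zm^{-k}\pmod1$. The base-$m$ digit of $z$ with weight $m^{k-1}$ moves this residue in steps of $1/m$, and it leaves the residues for smaller $k$ unchanged. Choosing the digits in turn puts every $\lambda_kz+\theta_k$ within $1/m$ of an integer. Since $\lambda_k\ge1$, the tick $z$ is good.

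All combs have period $P$, and there are $Q$ ticks modulo $P$. Let each site choose uniformly among its good ticks modulo $P$. The choices are independent, and by shift invariance each is uniform on all $Q$ residues. By Chernoff's bound, no residue is chosen by more than $2Q$ sites, except with probability $Qe^{-Q/3}\le n^{-2}$. Each residue occurs $2Q$ times in $(0,T-1]$, so the sites then receive distinct good ticks.

Choose $\eta$ so small that, with probability at least $1-n^{-2}$, all comb points in $[0,T]$ are at least $5\eta$ apart. The robot serves each site around its tick. It has time at least $\eta$ between windows at one site, and at least $2/m-4\eta\ge1/m$ between sites. It also has time to leave and return home. This proves the claim.

*The feedback policy.* The laws have bounded support, so we can choose $\sigma$ small enough for two properties to hold.

1. Every sum of $k\le20n$ inter-arrival times at station $i$ is within $\eta$ of $k\mu_i$.
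2. The combs through the first events after a fixed time are jointly within total variation distance $n^{-2}$ of independent uniformly shifted combs.

A *lap* visits every station, waits there for an event, returns home, and waits for the next multiple of $T$. It lasts at most $4n$. The policy starts with a lap. Whenever it finishes a lap or a tour, it forms the combs through the last observed events. It follows an $\eta$-tour for these combs if one exists, and otherwise runs a lap.

By Property 1 and induction, every lap or tour observes every station. Hence $W_i(t)\le8n$ always.

Property 1 also shows that the policy's combs are within $\eta$ of the combs through the next true events. A $2\eta$-tour for the latter is an $\eta$-tour for the former. By Property 2 and the claim, a lap starts at a given positive multiple of $T$ with probability at most $3n^{-2}$.

Finally, $W_i(t)\le2T$ unless a lap starts in $[t-4n,t+T]$. This interval contains at most $6n$ multiples of $T$. For $t>4n$ we therefore have
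$$\mathbb EW_i(t)\le2T+8n\cdot6n\cdot3n^{-2}\le CT\le CQ^2/m.\qquad∎$$
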